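\documentclass{article}
\usepackage{amsmath,amssymb,times}

\newcommand{\ve}{\varepsilon}
\newcommand{\blr}{\boldsymbol{r}}
\newcommand{\spr}[2]{\left\langle #1; #2 \right\rangle}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\pf}{{\it Proof:\;}}
\newcommand{\epf}{$\quad \bullet$}

\begin{document}

\title{A Nearly Sharp Square-Root Law for Navigation among Moving and
Deforming Convex Obstacles of Comparable Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A point robot has to advance in a given direction among $N$ disjoint planar
obstacles that move and deform unpredictably and may come arbitrarily close to
one another. For convex obstacles of comparable diameters, we determine the
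required ratio of the robot's speed to theirs up to a factor $O(\sqrt{\ln N})$.
A ratio of order $\sqrt N$ suffices for a deterministic law based on odometry
and contact sensing. A ratio of order $\sqrt{N/\ln N}$ is necessary for every
deterministic controller that cannot see the future, even if it knows the
entire current scene and the obstacles are congruent and rigid. In contrast, a
randomized law succeeds almost surely with any speed advantage over the
obstacle points, even among non-convex obstacles, provided that their motion
is independent of the robot's random choices, their strain is bounded, and
the robot can hold on to their boundaries.
\end{abstract}

\section{Introduction}
A robot that is faster than the obstacles around it can avoid them. It does
not follow that the robot can get anywhere: while it goes round one obstacle,
those already passed may move in front of it again. This paper asks what speed
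advantage rules this out when nothing is known about the future motion of the
obstacles or about the gaps between them.

Global planners for dynamic scenes, such as those of \cite{RS94}, take the
future motion as their input. Local planners of the velocity obstacle type
\cite{FS98} extrapolate it. Feedback laws need no long-term prediction, and
some of them are proved to be safe among moving and deforming obstacles
\cite{HSB22,WMS13}. Proofs of global progress have required more. For
instance, the convergence results in \cite{DK23} assume that the scene
eventually stops changing. Against finitely many {\it point} pursuers, any
speed advantage is enough \cite{AHRW17}, but points do not form walls.

The closest work is that of Matveev, Hoy, and Savkin \cite{MHS14}. Their
reactive law is safe for every speed ratio above one. Among convex obstacles,
it also provides steady progress if a certain region attached to each obstacle,
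its extended hat, is kept free of the others. They show by an example that
without such spacing, their law may fail at any speed ratio. This leaves two
questions. Is the failure due to the particular law? If not, what speed can
replace the spacing requirement?

We answer both for convex obstacles whose diameters differ by a bounded
factor. The failure is universal: at the speed ratio $\lambda\ge2$, as few as
$O(\lambda^2\ln\lambda)$ congruent rigid obstacles can hold any
deterministically controlled robot in a bounded region forever, unless it
knows the future. Conversely, a ratio of order $\sqrt N$ lets the robot
through $N$ obstacles, however small the gaps are, and the robot has to sense
only the boundary that it touches. So a complete view of the current scene
lowers the required speed by at most a factor $O(\sqrt{\ln N})$. Finally, the
obstruction disappears if the robot may toss coins that the obstacles cannot
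respond to. Then any speed advantage suffices, even in non-convex mazes that
deform with bounded strain.

Several ingredients come from work on static scenes. Returning to a line after
a detour is the idea of the Bug2 algorithm \cite{LS87}. The doubling search is
classical \cite{BCR93}, and a gradually widened window is used in
\cite{BRS97}. Dumitrescu and T\'oth \cite{DT23} bound the length of escape
routes among static convex obstacles. They use paths along which the distance
from a fixed point grows, combine them with detours along a line, and obtain
lower bounds from nested polygons with staggered gaps. We use all three ideas.
Their upper bounds rest on the fact that an obstacle is met only a bounded
number of times. This fails for moving obstacles, and our work consists in
limiting their repeated use (for the upper bound) and in organizing it (for
the lower bound). Randomization was applied to static mazes in \cite{MHS11}.

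Sections~\ref{s.setup} and \ref{s.alg} introduce the problem and the control
law. Section~\ref{s.safe} deals with safety. The main results are stated in
Section~\ref{s.main}, illustrated in Section~\ref{s.ill}, and summarized in
Section~\ref{s.sum}. Appendices~\ref{a.up}--\ref{a.rand} contain the proofs.

We use the following notation:\\
$\spr{\cdot}{\cdot}$, $|\cdot|$ --- the Euclidean inner product and norm;\\
$\vec n=(n_x,n_y)$ --- the {\it outer} unit normal to the boundary of an
obstacle;\\
$\vec T=(-n_y,n_x)$ --- the counter-clockwise unit tangent;\\
$\Delta$ --- the increment of a quantity over the maneuver at hand.\\
The constants in $O(\cdot)$ are absolute.

\section{Problem Setup}\label{s.setup}
We adopt the kinematic model of \cite{MHS14}. The robot is a point
$\blr=(x,y)$ that moves with a speed not exceeding $v$. The desired direction
is $\vec f=(1,0)$. A {\it scene} consists of at most $N$ obstacles $O_j(t)$,
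$t\ge0$, and always satisfies the following.

\begin{assumption}\label{as.1}
The obstacles are pairwise disjoint at every time. Each $O_j(0)$ is a compact
set bounded by a smooth Jordan curve, and $O_j(t)=\Phi_j[O_j(0),t]$, where
$\Phi_j$ is smooth and $\Phi_j(\cdot,t)$ is a diffeomorphism of a neighborhood
of $O_j(0)$ onto its image. The velocity $\vec V$ of every boundary point obeys
$|\langle\vec V;\vec n\rangle|\le v_o$.
\end{assumption}

No lower bound on the distances between the obstacles is imposed. Except in
Theorem~\ref{t.rand}, we also require the following.

\begin{assumption}\label{as.2}
At every time the obstacles are convex, their diameters lie in $[d,D]$, where
$d>0$, and no disk of radius $D$ meets more than $\nu$ of them.
\end{assumption}

We put $\kappa:=D/d$. The last requirement always holds with $\nu=N$. The
obstacles may be arbitrarily thin.

A {\it collision} means that the robot enters the interior of an obstacle.
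Touching is allowed, so the sets $O_j(t)$ should be understood to include the
safety margin. The robot starts outside the interiors. It {\it succeeds} if it
never collides and $x(t)\to+\infty$ as $t\to\infty$.

\begin{definition}
A {\em deterministic controller} assigns to every scene and initial position a
trajectory of speed at most $v$ so that, for every $t$, its part on $[0,t]$
depends on the scene only through the motion of the obstacles on $[0,t]$. The
{\em critical ratio} $\lambda_\ast(N,\kappa)$ is the infimum of the ratios
$v/v_o$ for which some deterministic controller succeeds from every initial
position in every scene satisfying Assumptions~\ref{as.1} and \ref{as.2} with
$\nu=N$.
\end{definition}

This definition does not limit sensors, memory, or computation. The law of the
next section needs much less. It uses a clock, the robot's own coordinates,
and the normal $\vec n$ at the point of contact, and it must be able to
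maintain contact. It neither recognizes obstacles nor predicts their motion.

\section{The navigation algorithm}\label{s.alg}
The law is designed for the case where
\begin{equation}\label{speed}
v\ge C\mu v_o,\qquad \mu:=\min\{\nu,\sqrt{\kappa N}\},
\end{equation}
and $C$ is a large absolute constant. In this section and in
Appendix~\ref{a.up}, the unit of time is chosen so that $v=C\mu$. Then all
normal speeds are at most $1$. We put
$$
u:=v-2,\qquad \omega:=50/v,\qquad \rho:=10^{-4}vd .
$$
There are two elementary motions. A {\it flight} is a straight motion at the
speed $v$ until the next contact. To {\it follow} a boundary is to remain on
it with the tangential velocity $\pm u$:
\begin{equation}\label{follow}
\dot{\blr}=\langle\vec V;\vec n\rangle\,\vec n\pm u\vec T .
\end{equation}
This is the sliding mode of a relay that switches the normal velocity between
$2$ and $-2$, so $\vec V$ need not be measured. The law is assembled from the
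following maneuvers.

\begin{itemize}
\item {\it Search with a parameter $\sigma>0$.} It starts at a boundary point
$(x_0,y_0)$ with $n_x\le-1/2$ and consists of legs $i=0,1,\ldots$ with the
{\it amplitudes} $s_i=2^i\sigma$. The robot follows the boundary, clockwise
and counter-clockwise in alternate legs. Leg $i$ ends when $|y-y_0|=s_i$. The
search stops as soon as
\begin{itemize}
\item[(F)] $x-x_0$ reaches the amplitude of the current leg, or
\item[(S)] $n_x\ge0$ and $y=\eta(t)$, where $\eta(t)$ is the point nearest to
$y_0$ in the projection of the obstacle onto the $y$-axis.
\end{itemize}
The search is called {\it slow} if (S) holds at its end, and {\it fast}
otherwise. Event (S) is observable. It means that either $y=y_0$ and
$n_x\ge0$, or $\vec n=(0,1)$ and $y\le y_0$, or $\vec n=(0,-1)$ and $y\ge y_0$.

\item {\it Straight run.} Put $\sigma:=D$ and repeat the following. If there
is no contact or $n_x\ge1/2$, fly along $\vec f$. If $|n_x|<1/2$, {\it slide}:
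follow the boundary in the tangential direction that makes an acute angle with
$\vec f$, for as long as $|n_x|<1/2$. If $n_x\le-1/2$, perform a search, and
halve $\sigma$ if it was slow. The run ends at the first moment outside a
search when $\Delta x\ge100D$ or $\Delta t\ge D$. It is {\it successful} if
then $\Delta x\ge100D$, and {\it failed} otherwise.

\item {\it Radial run from a pole $z_0$.} Let
$\vec g:=(\blr-z_0)/|\blr-z_0|$ and repeat the following. If there is no
contact or $\spr{\vec g}{\vec n}\ge1/2$, fly along $\vec g$. While
$\spr{\vec g}{\vec n}<1/2$ and $|\langle\vec g;\vec T\rangle|>\omega$, slide in
the tangential direction that makes an acute angle with $\vec g$. In the
remaining case, make a {\it dash}: follow the boundary counter-clockwise until
the distance from the starting point of the dash equals $d/4$.

\item {\it Round.} Take the current position as the origin and put
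$z_0:=(-\rho,0)$, $w:=-\infty$. Once finite, the variable $w$ grows at the unit
rate. Repeat the following until a run ends with $|\blr|\ge\rho/10$.
\begin{itemize}
\item If $|y|\ge w$, make a straight run. If it fails, put
$w:=\max\{w,|y|\}+1000D$.
\item If $|y|<w$, make a radial run until the first moment outside a dash when
$|y|\ge w$ or $|\blr|\ge\rho/10$.
\end{itemize}
\end{itemize}
The robot executes one round after another.

The reason for this design is as follows. A straight run fails only in a pile
of at least $\text{const}\cdot v$ obstacles. The strip $|y|<w$ contains all
piles found in the round and widens so fast that their obstacles cannot leave
it. Hence a round has only $O(N/v)$ failures, and they widen the strip by
$O(ND/v)$. A radial run cannot be stopped by any pile, but it does not control
the direction. The direction remains close to $\vec f$ if $ND/v\ll\rho$, that
is, if $v^2\gg\kappa N$.

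\section{Collision avoidance}\label{s.safe}
Both elementary motions respect the speed limit and keep the robot out of the
interiors of the obstacles. What has to be checked is that the switchings do
not accumulate.

\begin{prop}\label{p.safe}
Let Assumptions~\ref{as.1}, \ref{as.2} and inequality \eqref{speed} hold. Then
the law of Section~\ref{s.alg} defines a collision-free trajectory for all
$t\ge0$, with finitely many switchings on every bounded time interval.
\end{prop}
The proof is given in Appendix~\ref{a.up}.

\section{Achieving the main control objective}\label{s.main}
\subsection{Counterexample}
We first show that no speed ratio is sufficient for all $N$, whatever
deterministic controller is used.

\begin{thm}\label{t.trap}
Let $\lambda:=v/v_o\ge2$. For every deterministic controller, there are an
initial position and a scene of $O(\lambda^2\ln\lambda)$ congruent rigid
ellipses in which the robot either collides or stays in a fixed disk forever.
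The ellipses may have any prescribed diameter $D$, all their points move with
speeds at most $v_o$, and $\nu=O(\lambda\ln\lambda)$.
\end{thm}

The ellipses are thin and form a circular wall with $O(\lambda)$ columns and
$O(\lambda\ln\lambda)$ layers. The robot keeps penetrating this wall, so the
obstacles behind it have to be carried in front of it. The difficulty is that
the robot may use any passage opened for them, or simply ride on them. To
prevent this, the wall is periodically compressed to such a small thickness
that its columns can be shifted before the robot moves from one seam to the
next. The construction is given in Appendix~\ref{a.trap}.

\subsection{Main Results}
\begin{thm}\label{t.main}
There is an absolute constant $C$ with the following property. If
Assumptions~\ref{as.1}, \ref{as.2} and inequality \eqref{speed} hold, the robot
driven by the law of Section~\ref{s.alg} never collides, and
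\begin{equation}\label{drift}
x(t)-x(0)\ge\frac{20v}{C\mu}\,t-C\mu D\qquad\forall t\ge0 .
\end{equation}
\end{thm}
This theorem is proved in Appendix~\ref{a.up}. The rate in \eqref{drift} is at
least $20v_o$, so the robot eventually leaves all obstacles behind.

\begin{corollary}\label{c.main}
There are absolute constants $c_0,C>0$ such that for $N\ge2$ and $\kappa\ge1$,
$$
c_0\sqrt{\frac{N}{\ln N}}\le\lambda_\ast(N,\kappa)\le
C\min\{N,\sqrt{\kappa N}\}.
$$
\end{corollary}
The upper bound is Theorem~\ref{t.main}. For large $N$, the lower bound is
Theorem~\ref{t.trap} with $\lambda=c_0\sqrt{N/\ln N}$, which covers all slower
robots as well. The remaining $N$ are handled by decreasing $c_0$, since a disk
that is faster than the robot can run it over and so $\lambda_\ast\ge1$.

\begin{remark}\label{r.main}\rm
{\bf i)} The proof works with $C=10^{13}$. The constants were chosen to keep
the estimates short. The theorem identifies the order of growth and is not a
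practical tuning rule.

{\bf ii)} If $\mu=\nu$, the proof shows that all straight runs are successful,
and this uses no lower bound on the diameters. So for $v\ge C\nu v_o$, straight
runs alone ensure \eqref{drift} with $\mu:=\nu$ among convex obstacles of
arbitrarily small sizes.

{\bf iii)} Unlike the drift established in \cite{MHS14} under spacing
conditions, \eqref{drift} allows bounded retreats.
\end{remark}

\subsection{Randomized navigation in deforming mazes}
The scene in Theorem~\ref{t.trap} is tailored to the controller. Now let the
scene be fixed before the robot makes its random choices. We drop
Assumption~\ref{as.2} and use the following instead.

\begin{assumption}\label{as.3}
All points of the obstacles move with speeds at most $v_o<v$. Every map
$\Phi_j(\cdot,t)$ is $L$-bi-Lipschitz on $O_j(0)$, with $L$ independent of $j$
and $t$. The robot senses the velocity $\vec V$ of the point that it touches.
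\end{assumption}

Put $u_0:=(v-v_o)/2$ and pick $T_0$ so that $u_0T_0/L$ is no less than every
initial perimeter. The robot keeps the clock $\tau:=t-x/v$, which stands still
during flights along $\vec f$. It flies along $\vec f$ until the first contact
and then repeats the following {\it turn}.
\begin{itemize}
\item Crawl counter-clockwise along the boundary, with the velocity
$\vec V+u_0\vec T$, for a random time uniformly distributed on $[0,T_0]$.
\item Rest on the boundary point reached until $\tau$ has grown by $2T_0$
since the start of the turn.
\item Toss a fair coin. If it shows heads and
$\langle v\vec f-\vec V;\vec n\rangle>0$, fly along $\vec f$.
\end{itemize}
All random choices are independent.

\begin{thm}\label{t.rand}
In every fixed scene satisfying Assumptions~\ref{as.1} and \ref{as.3}, this law
causes no collision, and with probability one, $\dot{\blr}=v\vec f$ from some
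time on.
\end{thm}
The proof is given in Appendix~\ref{a.rand}. Its bound on the expected number
of turns grows faster than exponentially with $N$, whereas \eqref{drift} is a
sure bound with a polynomial dependence on $N$.

\section{Illustrations of the main results for special scenarios}\label{s.ill}
{\bf Disk-shaped and other fat obstacles.} Let the obstacles be convex and
always have diameter at most $D$ and area at least $\alpha D^2$. Those meeting
a disk of radius $D$ lie in a disk of radius $2D$, so one can take
$\nu=4\pi/\alpha$. Hence a speed ratio depending only on $\alpha$ suffices for
any number of obstacles and any spacing. For freely moving disks, the
criterion of \cite{MHS14} requires a positive spacing at every finite ratio.

{\bf Thin obstacles.} For congruent rigid convex obstacles, such as the thin
cigars of \cite{MHS14}, we have $\kappa=1$. The ratio $C\sqrt N$ suffices for
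all their translations and rotations. By Theorem~\ref{t.trap}, the exponent
$1/2$ cannot be lowered within the class of congruent rigid convex obstacles.
Allowing deformations with bounded $\kappa$ does not raise it.

{\bf Rigid mazes.} For rigid obstacles of arbitrary smooth shapes, $L=1$, and
Theorem~\ref{t.rand} applies as soon as the robot is faster than all their
points by a fixed margin. The scenes of Theorem~\ref{t.trap} are of this kind.

\section{Summary}\label{s.sum}
For $N$ moving and deforming convex obstacles of comparable diameters, the
spacing requirement can be replaced by a speed ratio of order $\sqrt N$. No
deterministic controller improves on this by more than a factor
$O(\sqrt{\ln N})$. Two questions remain open: whether this factor can be
removed, and whether a bound of order $\sqrt N$ holds uniformly in $\kappa$.

\appendix

\section{Proofs of Proposition~\ref{p.safe} and Theorem~\ref{t.main}}
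\label{a.up}
We take $C=10^{13}$ and recall that $v=C\mu\ge C$. Let
$\vec e(\psi):=(\cos\psi,\sin\psi)$, and let
$h(\psi,t):=\max_{z\in O(t)}\spr{z}{\vec e(\psi)}$ be the support function of
an obstacle $O(t)$. For almost all $t$, its time derivative equals the normal
velocity at a maximizer. So $h$ is $1$-Lipschitz in $t$, and so is $O(t)$ in the
Hausdorff metric. In particular, if the robot follows $\partial O$ from a point
$p$ with the normal $\vec n^0$, starting at time $0$, then
\begin{equation}\label{half}
\spr{\blr(t)-p}{\vec n^0}\le t .
\end{equation}
The first lemma shows that deformation cannot make the robot run on the spot.

\begin{lem}\label{l.follow}
Let the robot follow $\partial O$ in one direction on $[0,\tau]$ and remain
within the distance $s$ of a fixed point. Write $\vec n=\vec e[\varphi(t)]$
with continuous $\varphi$, and suppose that $|\varphi(t)-\varphi(0)|\le3\pi$
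on $[0,\tau]$. Then $\tau\le12s/v$.
\end{lem}
\pf Take the fixed point as the origin and put
$$
\Sigma(t):=\spr{\blr(t)}{\vec e\,'[\varphi(t)]}
+\int_{\varphi(0)}^{\varphi(t)}h(\psi,t)\,d\psi .
$$
By \eqref{follow}, the derivative of the first summand is
$\pm u-\dot\varphi\,h(\varphi,t)$. That of the second differs from
$\dot\varphi\,h(\varphi,t)$ by at most $3\pi$ almost everywhere. Hence
$|\Sigma(\tau)-\Sigma(0)|\ge(u-6\pi)\tau$. Every $\psi$ between $\varphi(0)$ and
$\varphi(\tau)$ equals $\varphi(t')$ for some $t'\le\tau$, and then
$h(\psi,t')=\spr{\blr(t')}{\vec e(\psi)}$. For such $\psi$, therefore,
\begin{equation}\label{supp}
|h(\psi,\tau)|\le s+\tau .
\end{equation}
Thus $(u-6\pi)\tau\le2s+3\pi(s+\tau)$. Since $2+3\pi<11.5$ and $v$ is large,
the claim follows. \epf

\begin{lem}\label{l.radial}
Every dash ends within the time $3d/v$. Over every flight, slide, and dash of
a radial run, $|\blr-z_0|$ grows by at least $40\Delta t$.
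\end{lem}
\pf In flights and slides, the rate of growth is at least $u\omega-1\ge40$.
Consider a dash and put $\ell:=d/4$. By Lemma~\ref{l.follow}, at some time
$\tau\le12\ell/v$ either the dash ends or the normal has turned through $2\pi$.
In the second case, \eqref{supp} holds with $s=\ell$ for all $\psi$. The
diameter is then at most $2(\ell+\tau)<d$, which is impossible.

At the start of the dash, $\spr{\vec g}{\vec n}<0$ and
$|\langle\vec g;\vec T\rangle|\le\omega$. For this initial $\vec g$,
\eqref{half} gives
$\spr{\Delta\blr}{\vec g}\ge-\tau-\omega\ell\ge-62\ell/v$. Both the initial
distance $R_0$ and the final distance $R_1$ from $z_0$ are at most $10\rho/9$.
Since $\rho=4\cdot10^{-4}v\ell$,
$$
R_1^2-R_0^2=\ell^2+2R_0\spr{\Delta\blr}{\vec g}\ge0.9\ell^2 .
$$
Hence $R_1-R_0\ge0.4\ell^2/\rho=1000\ell/v\ge40\tau$. \epf

\medskip
The {\it depth} of a search is the distance from $y_0$ to the nearer end of
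the projection of the obstacle onto the $y$-axis at the start of the search.

\begin{lem}\label{l.search}
A search of depth $b$ stops in a leg of amplitude $s\le\max\{4\sigma,16b\}$.
It takes a time $\tau\le72s/v$ and stays within the distance $3s$ of its start.
If it is fast, $|\Delta y|\le\Delta x=s$. If it is slow, $|\Delta y|\le\tau$ and
$-4\tau\le\Delta x\le s$.
\end{lem}
\pf Let the search start at the origin at time $0$. The function $\eta$ is
$1$-Lipschitz, so $|\eta(t)|\le t$. We have $y\ge\eta$ whenever $\vec n=(0,1)$,
and $y\le\eta$ whenever $\vec n=(0,-1)$. So (S) occurs if $\vec n$ passes from
one of these vectors to the other through the half-circle $n_x\ge0$. It follows
that within a leg, the normal cannot turn through more than $3\pi$. By
\eqref{half},
\begin{equation}\label{back}
x\ge-2t-\sqrt3\,|y| .
\end{equation}
In leg $i$ we have $|y|\le s_i$ and $x\le s_i$, and hence $|\blr|\le3s_i$ while
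$t\le s_i/4$. If this leg starts by the time $36s_i/v$, Lemma~\ref{l.follow}
shows that it is over by the time $72s_i/v=36s_{i+1}/v<s_i/4$. By induction,
this holds for all legs. Together with \eqref{back}, this proves everything
except the first sentence of the lemma.

By symmetry, let the nearer end of the projection be the upper one. Suppose
that three legs with the amplitudes $a/2,a,2a$, where $a\ge4b$, are completed
and the search has not stopped. All this happens for $t<a/4$. So the obstacle
lies below $y=a/2$, and the legs end at $y=-a/2,-a,-2a$, respectively. In
particular, the lower end of the projection stays below $-7a/4$ throughout.

By \eqref{follow}, $|\dot y\mp un_x|\le1$, where the sign changes from leg to
leg. The robot descends through $[-a,-a/2]$ in the second leg and through
$[-3a/2,-a]$ in the third. Each descent takes less time than $a/4$, so each
contains an instant with $\dot y<-1$. We thus find times $t'<t''$ at which
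$y\le-a/2<\eta$ and $n_x$ has strictly opposite signs. Using the first descent
to $-3a/2$, we also ensure that $y\ge-3a/2$ on $[t',t'']$. Then
$\vec n\ne(0,-1)$ on this interval.

Move from the end of $[t',t'']$ where $n_x>0$ to the nearest zero of $n_x$
inside it. At that zero, $\vec n=(0,1)$ and so $y\ge\eta$. Hence (S) occurs on
the way, a contradiction. Thus the search stops, and either $s\le4\sigma$ or
$s/4<4b$. \epf

\medskip
{\bf PROOF OF PROPOSITION~\ref{p.safe}.} Searches and dashes terminate by the
last two lemmas. A straight run lasts at least $100D/v$, and every radial run
directly follows a straight one. So it suffices to examine one run on a bounded
time interval. On such an interval, the distances between the obstacles are
bounded from below, and the rate at which $\vec n$ turns during boundary
following is bounded from above.

A flight that leaves an obstacle has a normal velocity of at least $v/2>1$. By
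convexity, it cannot end on the same obstacle. So there are finitely many
flights. In a slow search, $\vec n$ turns through at least $\pi/6$, so there
are finitely many slow searches, and $\sigma$ is bounded from below. A fast
search lasts at least $\sigma/v$, and a dash at least $d/(4v)$. Finally, every
slide either ends the run or is followed by one of these maneuvers. \epf

\medskip
The next lemma shows that a few obstacles cannot stop a straight run by being
used repeatedly.

\begin{lem}\label{l.run}
A straight run lasts at most $2D$ and stays within the distance $200D$ of its
start. If it is successful, $|\Delta y|\le1.1\Delta x$. If it fails, the robot
has touched at least $v/K$ different obstacles in it, where $K:=2\cdot10^7$.
\end{lem}
\pf Let the run start at the origin. Since $\sigma\le D$ and all depths are at
most $D/2$, all amplitudes are at most $8D$. So the run lasts at most $2D$, and
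$x\le108D$ outside searches.

We call flights, slides, and fast searches {\it fast pieces}. On each of them,
$\Delta x\ge v\Delta t/72$ and $|\Delta y|\le\Delta x$. The slow searches
together decrease $x$ by at most $8D$ and change $y$ by at most $2D$. So the sum
$X$ of $\Delta x$ over the fast pieces exceeds the final value of $x$ by at most
$8D$, and $X\le116D$. Outside searches, $x\ge-8D$ and $|y|\le X+2D\le118D$.
A search stays within $24D$ of its start. These bounds imply the first two
claims.

Extend $\eta(t)$ from the slow searches to the entire run by putting $\eta:=y$
on the fast pieces. This function is continuous, and its total variation is at
most $72X+2D\le9000D$. Let $b_j(t)$ be the distance from $\eta(t)$ to the
complement of the projection of $O_j(t)$ onto the $y$-axis. Then
\begin{equation}\label{depth}
|b_j(t)-b_j(t')|\le|t-t'|+|\eta(t)-\eta(t')| ,
\end{equation}
and $b_j(t)$ is the depth of any search started on $O_j$ at time $t$.

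We claim that {\it $b_j$ vanishes at some time between two consecutive slow
searches on $O_j$} (the end of the first and the start of the second included).
Suppose the contrary. Then the line $y=\eta(t)$ cuts $O_j(t)$ in a chord whose
midpoint $M(t)$ is continuous and lies in the interior of $O_j(t)$. After the
first search, the robot is at the right end of this chord. Before the second,
it is at the left end. On a fast piece, the robot is on the line and differs
from $M(t)$, so it stays on the same side of $M(t)$. During a slow search on
another obstacle $O_l$, the line always meets $O_l(t)$ in a nonempty segment
that does not contain $M(t)$. By compactness, this segment stays on one side of
$M(t)$, and the robot belongs to it at both ends of that search. Thus the robot
cannot change sides, which proves the claim.

By this claim and \eqref{depth}, the depths of all slow searches on one obstacle
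sum to at most $D/2+2D+9000D\le10^4D$. The parameters $\sigma$ of all slow
searches sum to at most $2D$. A search of depth $b$ takes at most
$1200(\sigma+b)/v$, and the fast pieces take at most $9000D/v$ in total. A
failed run lasts at least $D$. If it touches $k$ obstacles, we thus have
$$
vD\le9000D+1200\,(2D+10^4kD).
$$
Hence $k\ge1$ and $v\le Kk$. \epf

\medskip
{\bf PROOF OF THEOREM~\ref{t.main}.} In our units, \eqref{drift} reads
$x(t)-x(0)\ge20t-C\mu D$. If no straight run ever fails, there are no radial
runs, and Lemma~\ref{l.run} yields $x(t)-x(0)\ge50t-300D$. This is so if
$\mu=\nu$. Indeed, at the start of a run, all obstacles touched in it meet a
disk of radius $202D$, which is covered by $10^5$ disks of radius $D$. Their
number is thus at most $10^5\nu<v/K$.

It remains to consider the case where $v=C\sqrt{\kappa N}$ and some run fails.
Then $N\ge v/K$, and the quantity $E:=KND/v$ satisfies
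\begin{equation}\label{E}
D\le E=10^4KC^{-2}\rho\le10^{-5}\rho .
\end{equation}
Consider any round, with time and coordinates counted from its start. Throughout
it, $|\blr|\le\rho/10+200D\le\rho/9$.

{\it Failures.} At the end of a failed run, every obstacle touched in it lies
within $403D$ of the robot. After the update of $w$, and until the round ends,
this obstacle therefore lies in the strip $|y|\le w(t)-597D$. A later straight
run starts with $|y|\ge w$ and stays in the region $|y|\ge w(t)-202D$. So
different failed runs of the round touch disjoint sets of obstacles. By
Lemma~\ref{l.run}, there are at most $KN/v=E/D$ failures.

{\it Progress away from the pole.} Put $U:=|\blr-z_0|-\rho$. In the disk
$|\blr|\le\rho/9$,
\begin{equation}\label{U}
|\nabla U-\vec f|\le\frac18,\qquad
U-x=\frac{y^2}{U+x+2\rho}\le\frac{|y|}{16}.
\end{equation}
Over a successful run, therefore,
$\Delta U\ge0.8\Delta x\ge80D\ge40\Delta t$ and $|\Delta y|\le1.4\Delta U$.
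Let $P$ be the increment of $U$ accumulated so far over the successful and
radial runs. By Lemmas~\ref{l.radial} and \ref{l.run}, at every moment outside
straight runs and dashes,
\begin{equation}\label{P}
t\le P/40+2E,\qquad U\ge P-200E .
\end{equation}
Since $U\le\rho/9$, the round ends in a finite time.

{\it Direction.} The quantity $\max\{w,|y|\}$ starts from $0$. It grows by at
most $1.4\Delta U$ over a successful run, by at most $1200D$ over a failed run
together with the update of $w$, and by at most $\Delta t+d/4$ over a radial run.
We charge each summand $d/4$ to the preceding straight run. At the end of the
round, this gives
$$
|y|\le1.5P+1201E .
$$
By \eqref{U} and \eqref{P}, $x\ge0.9P-300E$. Hence $|x|\le x+600E$ and
$|y|\le\frac53x+1701E$, and so
$$
\rho/10\le|x|+|y|\le\tfrac83x+2301E .
$$
By \eqref{E}, $x\ge\rho/40$ and $E\le4\cdot10^{-4}x$. Now \eqref{P} yields
$t\le(x+300E)/36+2E\le x/20$.

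Thus $\Delta x\ge20\Delta t$ over every round. A round lasts at most
$\rho/180$, and within it $x$ never falls more than $\rho/9$ below its initial
value. Hence $x(t)-x(0)\ge20t-\rho$ for all $t$, where $\rho\le C\mu D$. \epf

\section{Proof of Theorem~\ref{t.trap}}\label{a.trap}
We put $v_o=1$ and $v=\lambda$. The scene is first built from unit segments,
called {\it rods}, which the robot may not touch. They are thickened at the end.

{\bf Parameters.} Let $K_0\ge1$ be an absolute constant to be specified below.
Let $m$ be the least even integer with $m\ge2K_0v+2$, and let $q\ge2$ be the
least integer for which $\delta:=2^{-q}/100$ satisfies $K_0v\delta\le1/10$. Put
$$
k:=100m,\qquad \theta:=\frac{2\pi}{k},\qquad B:=2q,\qquad
R:=\frac{1+\delta/10}{2\tan(\theta/2)} .
$$
Then $m,k=O(v)$, $B=O(\ln v)$, and $R\ge15m$. Furthermore,
\begin{equation}\label{gamma}
\frac{\delta}{21R}\le\gamma:=\frac\theta2-\arctan\frac1{2R}
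\le\frac{\delta}{20R}.
\end{equation}

{\bf Walls.} A wall has $k$ {\it columns} $c\in\mathbb Z/k\mathbb Z$ with
cyclically ordered polar angles $\varphi_c$. Unless otherwise stated,
$\varphi_c=c\theta$. It has {\it layers} $i=1-Bm,\ldots,4Bm$, each with a height
$r_i\in(0,1)$ and a shift $a_i$. The rod in the slot $(c,i)$, if present, has
its midpoint at the polar coordinates $(R+r_i,\varphi_c+a_i/R)$ and is
perpendicular to the radius. It subtends the angle $2\beta_i$ at the origin,
where $\beta_i=\arctan\frac1{2(R+r_i)}<\theta/2-\gamma$. Let $\Gamma_i$ be the
closed curve whose polar radius at the angle $\psi$ is
$$
(R+r_i)F(\psi-a_i/R),\qquad
F(\psi):=\sec\min\Big\{\frac\theta2,\ \min_c|\psi-\varphi_c|\Big\},
$$
with angular distances taken modulo $2\pi$. For $\varphi_c=c\theta$, this is a
regular $k$-gon.

\begin{lem}\label{l.wall}
Suppose that for all $c$ and $i$,
\begin{equation}\label{wall}
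\varphi_{c+1}-\varphi_c\ge\theta-2\gamma,\qquad
r_{i+1}-r_i>|a_{i+1}-a_i|/R .
\end{equation}
Then the rods of layer $i$ lie on $\Gamma_i$, the curve $\Gamma_i$ lies strictly
inside $\Gamma_{i+1}$, and all rods are disjoint.
\end{lem}
\pf By the first inequality, the rods of layer $i$ occupy disjoint sectors and
lie on $\Gamma_i$. The function $\ln F$ is Lipschitz with the constant
$\tan(\theta/2)\le0.51/R$, whereas
$$
\ln\frac{R+r_{i+1}}{R+r_i}\ge\frac{r_{i+1}-r_i}{R+1}
>\frac{0.51}{R}\cdot\frac{|a_{i+1}-a_i|}{R}.
$$
So the curves are strictly nested. \epf

\medskip
Note that \eqref{wall} is preserved under linear interpolation of the
parameters.

{\it Block} $b$, where $1-B\le b\le4B$, consists of the layers
$(b-1)m+1,\ldots,bm$. Put
$$
A_{B+j}:=2^{\min\{j,B-j\}}\delta,\qquad j=0,\ldots,B .
$$
Thus $A_B=A_{2B}=\delta$ and $A_{B+q}=1/100$. For $B+1\le b\le2B$, the
{\it layout} $\mathcal L_b$ is the following choice of shifts and heights. The
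odd layers of blocks $b-1$ and $b$ have the shifts $A_{b-1}$ and $A_b$,
respectively. All other shifts are zero. The lowest layer has the height
$\ve:=\delta/(50Bm)$, and
$$
r_{i+1}=r_i+|a_{i+1}-a_i|/R+\ve .
$$
Then \eqref{wall} holds, and
\begin{equation}\label{height}
r_i\le(A_{b-1}+A_b)/15+\delta/10\le\min\{A_{b-1},A_b\}.
\end{equation}

We use $3Bmk=O(v^2\ln v)$ rods. The wall is {\it regular} if they fill blocks
$1,\ldots,3B$ of every column. It is {\it displaced at $c$} if they fill blocks
$1-B,\ldots,2B$ of the columns $c,c+1$, blocks $B+1,\ldots,4B$ of the columns
$c-1,c+2$, and blocks $1,\ldots,3B$ of the others. In both cases, blocks
$B+1,\ldots,2B$ are filled in all columns.

{\bf The motion.} Initially the wall is regular with the layout
$\mathcal L_{B+1}$, and the robot is at the origin. The motion consists of
cycles with the stages $b=B+1,\ldots,2B$. Stage $b$ starts from the layout
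$\mathcal L_b$ and lasts $K_0A_b$.

{\it Ordinary stages.} For $b<2B$, the heights and shifts are changed linearly
from $\mathcal L_b$ to $\mathcal L_{b+1}$. The shifts in block $b$ do not change.

{\it Repair.} In stage $B+q$, after this change, a wall displaced at $c$ is made
regular. Blocks $1-B,\ldots,0$ of column $c$ are moved as one rigid bundle. It is
translated inwards by $1$ along the axis of the column, rotated about the origin
to column $c-1$, and translated outwards into the vacant blocks $1,\ldots,B$.
Then blocks $3B+1,\ldots,4B$ of column $c-1$ are translated outwards by $1$,
rotated to column $c$, and translated inwards into the vacant blocks
$2B+1,\ldots,3B$. The same is then done with $c+1,c+2$ in place of $c,c-1$.

All layers involved have zero shifts and the spacing $\ve$, so the bundles fit
their new slots. During a rotation, the bundle lies inside the circle of radius
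$R$ or outside that of radius $R+1$, and the other rods lie between these
circles. During a translation, it stays in the half-strip of width $1$ around
the ray $\psi=\varphi_{c'}$ of the current column $c'$. Rods with zero shift in
the other columns miss this half-strip, since the sides of the polygons
$\Gamma_i$ are longer than $1$. All remaining rods belong to higher layers than
the slots being vacated or filled by an inner bundle, and to lower layers than
those of an outer bundle. They are avoided because the convex polygons
$\Gamma_i$ are nested.

{\it The last stage.} At the start of stage $2B$, the wall is regular. Choose
$c$ so that the {\it seam} angle $\varphi_c+\theta/2$ is nearest to the polar
angle of the robot, with any choice at ties or at the origin. This is the only
use made of the robot's position. Split the columns into four groups:
$\{c,c+1\}$, $\{c-1\}$, $\{c+2\}$, and the rest. Then perform three linear
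changes of parameters.
\begin{enumerate}
\item Keeping $\varphi_c,\varphi_{c+1}$ fixed, enlarge the four angular
spacings between the groups to $\theta+2\delta/R$. The $k-5$ spacings inside the
last group are reduced by $8\delta/[R(k-5)]$ each. By \eqref{gamma}, this is at
most $2\gamma$, so \eqref{wall} holds.
\item Move each rod of layer $i$ to the height and shift that
$\mathcal L_{B+1}$ prescribes for the layer $i-Bm$ in the columns $c,c+1$, for
the layer $i+Bm$ in the columns $c-1,c+2$, and for the layer $i$ elsewhere. All
shifts stay in $[0,2\delta]$, so the groups remain in disjoint sectors. Within
each group, Lemma~\ref{l.wall} applies.
\item Renumber the layers accordingly and restore the original angles.
\end{enumerate}
The result is a wall displaced at $c$ with the layout $\mathcal L_{B+1}$, and the
next cycle starts. In the columns $c,c+1$, the former block $2B$ has become
block $B$. Its shifts have not changed, because $A_{2B}=A_B$ and $m$ is even.

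Every stage consists of at most $13$ linear changes of parameters,
translations, or rotations. By \eqref{height}, each of them can be parametrized
by $[0,1]$ so that all points of the rods have speed $O(A_b)$. For the repair,
this holds since $A_{B+q}=1/100$. We run each of them with a smooth change of
time whose derivatives all vanish at the ends. So there is an absolute $K_0$ for
which the stage fits into the time $K_0A_b$, the entire motion is smooth, and all
speeds are at most $1/2$.

\begin{lem}\label{l.hold}
Suppose that the robot touches no rod. Then at the start of every stage $b$ of
every cycle, it lies strictly inside the curve $\Gamma_i$ of the first layer of
block $b$. Moreover, $|\blr(t)|<R+1$ for all $t$.
\end{lem}
\pf The first claim is true initially. Suppose it holds at the start of a stage
$b<2B$, and put $A:=A_b$. The curves of block $b$ are covered by rods except for
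gaps around their vertices. By \eqref{height}, $r_i\le A$ throughout the stage.
So the angular width of a gap is
$$
\theta-2\beta_i\le2\gamma+r_i/R^2\le A/(5R).
$$
The gaps are centered at the seam angles in even layers and are shifted by $A/R$
in odd layers. They lie outside the circle of radius $R$. Hence any two points
in gaps of consecutive layers are at least $A/2$ apart, even if they are taken
at different times of the stage.

The curves are nested and move continuously. To reach the last curve of the
block, the robot must therefore visit gaps of all $m$ curves in turn. This needs
a path of length at least $(m-1)A/2>K_0vA$, which is more than it can cover in
the stage. So it stays strictly inside the last curve of block $b$, and hence
inside the first curve of block $b+1$.

In stage $2B$, the robot travels at most $K_0v\delta\le1/10$. If it starts with
$|\blr|<R-1/10$, it stays inside all curves. Otherwise its polar angle changes by
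less than $\theta/5$ and stays within $0.7\theta$ of the chosen seam. Consider
the curves of block $2B$ drawn with the current heights and shifts of the columns
$c,c+1$. In that sector, they are covered by the rods of these two columns,
except for the gaps at the chosen seam. The above argument applies with
$A=\delta$. So at the end of the stage, the robot is strictly inside the last
curve of what is now block $B$. This completes the induction. It remains to note
that all curves lie in the disk $|\blr|<R+1$. \epf

\medskip
{\bf PROOF OF THEOREM~\ref{t.trap}.} Over all possible choices of the seams,
there are only finitely many different motions of a stage. Each is a smooth
motion of disjoint rods on a compact time interval. So the distances between the
rods have a common positive lower bound, and their angular velocities are
bounded. Attach to each rod a copy of one ellipse that contains the rod in its
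interior and lies in a small enough neighborhood of it. The ellipses are always
disjoint, and their points have speeds at most $1$. A disk whose radius is their
diameter meets $O(Bm)=O(v\ln v)$ of them. Scaling space and time by a common
factor gives any prescribed diameter.

Given a deterministic controller, build the scene by induction on the cycles.
Suppose it is defined up to the start of a last stage. Extend it by keeping the
obstacles at rest. The controller then determines the position of the robot at
that moment, and this position does not depend on the extension. It determines
the seam $c$ and so the scene up to the next last stage. In the resulting scene,
the robot either collides or is confined by Lemma~\ref{l.hold}. \epf

\section{Proof of Theorem~\ref{t.rand}}\label{a.rand}
Put $\xi:=v_o/v<1$. While the robot crawls or rests, its speed is at most
$(v+v_o)/2$, and so $(1-\xi)/2\le\dot\tau\le2$. Hence every turn is well defined,
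lasts at least $T_0$, and causes no collision. The values of $\tau$ at the coin
tosses form a non-random arithmetic progression. We consider only those large
enough for all times below to be positive.

Fix such a value $\tau$. For $z\in O_j(0)$, let $t(z)$ be the unique time $t$ at
which the abscissa of $\Phi_j(z,t)$ equals $v(t-\tau)$, and put
$\Psi_j(z):=\Phi_j[z,t(z)]$. This map is smooth. Since
$v|t(z)-t(z')|\le|\Psi_j(z)-\Psi_j(z')|$, we have
$$
\Big|\,|\Psi_j(z)-\Psi_j(z')|-|\Phi_j[z,t(z)]-\Phi_j[z',t(z)]|\,\Big|
\le\xi\,|\Psi_j(z)-\Psi_j(z')| .
$$
So $\Psi_j$ is bi-Lipschitz with the constant $L':=2L/(1-\xi)$. The sets
$$
Q_j:=\Psi_j[O_j(0)]=\{(x,y):(x,y)\in O_j(\tau+x/v)\}
$$
are compact and disjoint. A flight at the clock value $\tau$ follows a horizontal
ray until it meets one of them. Their areas are bounded from below and their
diameters from above, uniformly in $\tau$. So the projection of each $Q_j$ onto
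the $y$-axis has length at least some $w_0>0$ independent of $\tau$.

Let $J$ be a nonempty set of obstacles. On every horizontal line that meets
$\bigcup_{j\in J}Q_j$, take the rightmost point of this union. It equals
$\Psi_j(z)$ for some $j\in J$ and $z\in\partial O_j(0)$. Differentiation along
the counter-clockwise oriented boundary shows that the derivative of the ordinate
of $\Psi_j$ is a positive multiple of $\langle v\vec f-\vec V;\vec n\rangle$. By
Sard's theorem, it is nonzero at $z$ for almost all such lines. It cannot be
negative there, since a flight from a rightmost point does not enter the
obstacle. We call $z$ {\it exposed} if it is positive. A flight from an exposed
point is permitted, and it either never ends or ends on an obstacle outside $J$.
The exposed points have total length at least $w_0/L'$. So for some $j\in J$,
those on $\partial O_j(0)$ have length at least $w_0/(NL')$.

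A crawling robot traverses the arc length of $\partial O_j(0)$ at a rate between
$u_0/L$ and $u_0L$, and would complete a lap within the time $T_0$. So whatever
the past, its resting point has a density of at least $1/(u_0LT_0)$ on the whole
of $\partial O_j(0)$. We have thus found $p\in(0,1/2]$, independent of $J$ and
$\tau$, with the following property. For some $j\in J$, a turn that is started on
$O_j$ and has its toss at $\tau$ leads with probability at least $p$ to an
endless flight or to an obstacle outside $J$. Also, every turn leaves the robot
on the same obstacle with probability at least $1/2$.

Condition on the history up to the start of a turn, and let $J_0$ consist of the
current obstacle. Suppose that $J_i$ has $i+1$ elements and that each of them is
occupied after $i$ turns with probability at least $(p/N)^i$. Apply the above
property to $J_i$. There are at most $N$ outcomes outside $J_i$, the endless
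flight included. So one of them has probability at least $(p/N)^{i+1}$ after
$i+1$ turns, and so does each element of $J_i$. If that outcome is an obstacle,
add it to $J_i$ to obtain $J_{i+1}$. This can happen at most $N-1$ times.

Hence, whatever the history, an endless flight begins within the next $N$ turns
with probability at least $(p/N)^N$. It therefore begins almost surely. \epf

\end{document}
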